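\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,bm,hyperref}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\V}{\operatorname{Var}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Mt}{M^{\mathrm{tree}}}
\newcommand{\step}[1]{\medskip\noindent\underline{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]

\title{Maximum network modularity in the presence of continuous covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large network modularity becomes by chance when it is maximized over all ways of binning $p$ continuous nodal covariates. The number of communities is unrestricted, the search includes every decision tree, and the null model is degree-based with unspecified edge distributions. For a network with $m$ edges, the square of the standardized maximum is
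$2\log\log m+(6p-3)\log\log\log m+O(1)$.
The search therefore costs very little, and to first order it costs no more for several covariates than for one. For a single covariate we also find the limiting distribution of the maximum. It is the Landau law, a stable law of index one. A companion statistic has a limit free of unknown parameters, and so yields $p$-values for optimized modularity.
\end{abstract}

Many attributes that might explain a network are continuous: age, income, location, position along a genome. They define communities only once they have been cut into bins. Franke and Wolfe \cite{FW} showed that modularity \cite{NG} is asymptotically Normal under a degree-based null model when the communities are fixed in advance, and they named the treatment of several covariates as the next step. Their theorem no longer applies when the analyst uses the network to choose the cuts or to combine covariates. At the other extreme, maximizing over all community assignments finds large modularity in pure noise \cite{GSA,MS}. For $n$ nodes, the maximum is of order $\sqrt n$ in the units in which a fixed assignment is of order one.

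We calibrate the search that lies between these extremes. The analyst may partition the covariate space into any number of boxes of any shape. There are exponentially many such assignments, yet the best of them reaches only about $\sqrt{2\log\log m}$ in the same units. One explicit critical value therefore covers them all, and it cannot be lowered. With one covariate we obtain a full limit law for the maximum.

The proofs rest on two ideas. First, maximizing modularity is an optimal stopping problem across scales: a region either becomes a community or is divided further. Second, spurious communities of very different shapes cannot coexist, because they would cross. We quantify this with a packing inequality for random boxes, which removes the number of covariates from the leading term.

Other limit theorems for modularity treat given or random labels \cite{FW,MY}, block models \cite{MPC}, or a spectral bisection \cite{MB}. Permutation tests for a given covariate appear in \cite{PLC}. Modularity is maximized over intervals in genomics \cite{YLG}, but we know of no null limit theory for this. The theory of maximally selected and scan statistics concerns one cut point, interval or box \cite{DE,MiS,CZ,Kab}. The closest mathematical precedents are the iterated-logarithm laws of Taylor \cite{Tay} and of Lewko and Lewko \cite{LL} for the variation of Brownian motion and of random walks. These also maximize over all partitions of an interval, and give the leading term for a different, one-dimensional problem. Stable laws of index one arise by a related multiscale mechanism in the cutting of trees \cite{Jan}.

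\section{Network modularity with continuous covariates}

Let $A_{ij}\ge0$ be the strength of the edge between nodes $i$ and $j$, and let $d_i=\sum_{j\ne i}A_{ij}$. The nodes carry distinct covariate vectors $x_1,\dots,x_n\in[0,1)^p$, where $p$ is fixed. A \emph{box} is a product of $p$ intervals of the form $[a,b)$.

A \emph{box assignment} $g$ partitions $[0,1)^p$ into finitely many boxes, and groups together the nodes in each box. It is a \emph{tree assignment} if it arises by repeatedly cutting a box in two at a threshold of one covariate. When $p=1$, both terms mean a division of the ordered nodes into consecutive groups. Define modularity and its standardized version by
\begin{equation}\label{Q}
\widehat Q(g)=\sum_{i<j}\Big[A_{ij}-\frac{d_id_j}{\sum_l d_l}\Big]\delta_{g(i)=g(j)},
\qquad
Z(g)=\frac{\widehat Q(g)}{\big(\sum_{i<j}A_{ij}^2\big)^{1/2}} .
\end{equation}
The denominator does not depend on $g$, so maximizing $Z$ is the same as maximizing modularity. Write $Z^*$ for the maximum over box assignments and $Z^{\mathrm{tree}}\le Z^*$ for the maximum over tree assignments.

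\section{Main results: Limit theorems for maximum modularity}

Let $m$ be the parameter of Definition \ref{model} below; it is asymptotic to the total edge weight. With $\phi$ the standard Normal density, set
\begin{equation}\label{u}
\ell=\tfrac12\log m,\qquad \psi(v)=v^{6p-3}\phi(v),
\end{equation}
and let $u$ be the largest solution of $\ell\,\psi(u)=1$. Then
\[
u^2=2\log\log m+(6p-3)\log\log\log m+O(1).
\]

\begin{theorem}[Iterated-logarithm law for maximum modularity]\label{T1}
Under the null model of Definition \ref{model}, there is a constant $C$ such that, with probability tending to one,
\[
u-C/u\ \le\ Z^{\mathrm{tree}}\ \le\ Z^*\ \le\ u+C/u .
\]
In particular, the square of either maximum equals
\[
2\log\log m+(6p-3)\log\log\log m+O_P(1).
\]
\end{theorem}

For one covariate we can identify the fluctuations, which are far smaller than $1/u$.

\begin{theorem}[Stable limit theorem for maximum modularity]\label{T2}
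Assume the null model of Definition \ref{model}, with $p=1$.
\begin{enumerate}
\item[(a)] There are non-random numbers $b=u+o(1/u)$ such that
\[
u\ell\,(Z^*-b)\stackrel{d}{\to}\Lambda,
\]
where $\Lambda$ has the Landau law: $\E e^{-\theta\Lambda}=\theta^\theta$ for $\theta>0$.
\item[(b)] Fix $a>0$. Let $Z^*_a$ be the maximum over box assignments in which no group holds more than a fraction $a/\ell$ of the total degree. Then
\[
u\ell\,(Z^*-Z_a^*)\stackrel{d}{\to}T_a=\sum_k S_kE_k .
\]
Here the $S_k$ are the points of a Poisson process on $(a,\infty)$ with intensity $s^{-2}ds$, and the $E_k$ are independent standard exponential variables, independent of that process.
\end{enumerate}
\end{theorem}

The Appendices contain the proofs.

\section{The null model for edges and covariates}

We keep the mean structure of \cite{FW}, and assume no parametric form for the edges.

\begin{definition}[Null model]\label{model}
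The edges $A_{ij}=A_{ji}\ge0$, $i<j$, are independent, with $\E A_{ij}=\pi_i\pi_j$ for parameters $\pi_i>0$. The covariates are non-random. Put
\[
m=\tfrac12\|\bm\pi\|_1^2,\qquad w_i=\pi_i/\|\bm\pi\|_1,\qquad \mu_n(R)=\sum_{i:\,x_i\in R}w_i .
\]
We consider a sequence of networks with $m\to\infty$, for which the following hold with fixed constants $\kappa,c_0,C_0>0$.
\begin{enumerate}
\item The expected degrees are spread over the covariate space: there is a probability measure $\mu$ on $[0,1)^p$, with density between $1/C_0$ and $C_0$, such that every box $R$, of volume $|R|$, satisfies
\[
|\mu_n(R)-\mu(R)|\le C_0m^{-c_0}\big(|R|+m^{-1/2}\big).
\]
\item The edges share a dispersion: $|\V A_{ij}/\E A_{ij}-\kappa|\le C_0m^{-c_0}$.
\item Third moments are controlled: $\E A_{ij}^3\le C_0\E A_{ij}$.
\end{enumerate}
\end{definition}

None of $\bm\pi$, $\kappa$ and $\mu$ needs to be known. To interpret the assumptions, suppose that $\max_i\pi_i\le m^{-c}$ for some $c\in(0,1/2]$, so that expected degrees are $O(m^{1/2-c})$.

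When $p=1$, Assumption 1 then imposes nothing further. Only the order of the covariate matters, and we may place the nodes at the cumulative sums of the $w_i$. For general $p$, it holds with probability tending to one if the $x_i$ are drawn independently from densities $f_i$ such that $\sum_iw_if_i$ is bounded above and away from zero. (Apply Bernstein's inequality to the boxes of a grid of mesh about $1/m$, and take $c_0=c/3$.) Degrees may therefore depend on the covariates.

Assumptions 2 and 3 then hold for Bernoulli and Poisson edges, for negative Binomial edges of fixed shape, and for Bernoulli edges carrying independent weights from a fixed law with three moments. In contrast to \cite{FW}, the average degree may be bounded and the largest degree may greatly exceed it. On the other hand, we exclude dense networks and require a common dispersion.

\section{Spurious communities compete for space}

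We first explain the theorems heuristically. A box $R$ contributes about $\mu(R)\zeta(R)$ to $Z$, where $\zeta(R)$ is standard Normal. Thus $Z$ is a weighted \emph{average} of Normal scores. Every scale between $m^{-1/2}$ and $1$ offers the same opportunity to raise that average, and these scales span $\ell$ logarithmic units.

Take $p=1$, and let $U(t)$ be the best average available from the finest $t$ of these units. An interval at the next scale is worth keeping only if its score exceeds $U(t)$. Such intervals cover a fraction $\psi(U)$ of the line per unit of scale, and they overshoot by $1/U$ on average. Hence $U'=\psi(U)/U$, which gives $\psi(U(t))\approx1/t$ and $U(\ell)\approx u$. Equations of this type are familiar in optimal stopping \cite{KK}. The longest retained intervals have lengths $S_k/\ell$ and overshoots $E_k/u$. The products $S_kE_k$ have intensity $y^{-2}dy$, which is the L\'evy measure of the Landau law.

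With several covariates there are about $\ell^{p-1}$ shapes of each volume. If every point could use its best box, the maximum would be about $\sqrt{2p\log\log m}$. The next result shows that disjointness leaves only about $(\log\ell)^{p-1}$ useful shapes. Write
\[
f(z)=z\log^{p-1}(e^p/z),\qquad 0<z\le1 .
\]
This function is increasing and subadditive, and $f(z)\le Cz^{3/4}$. A \emph{dyadic box} is a product of intervals $[j2^{-k},(j+1)2^{-k})$, whose lengths may differ.

\begin{theorem}[Packing inequality]\label{T3}
Mark the dyadic boxes of volume $2^{-t}$ in $[0,1)^p$ independently, each with probability at most $\delta\in(0,1]$. For a measurable set $\Omega$, let $\nu(\Omega)$ be the largest number of disjoint marked boxes contained in $\Omega$. Then
\[
\log_2\E\,2^{\nu(\Omega)}\le C_1\,2^t|\Omega|\,f(\delta),
\]
where $C_1$ depends only on $p$.
\end{theorem}

This accounts for the exponent in Eq.\ \eqref{u}. Adjusting the $2p$ faces of a box gives an exceedance probability of order $v^{4p-1}\phi(v)$ at level $v$. The choice of shape supplies a further factor $v^{2(p-1)}$.

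\section{Applying the limit theorems}

The results can be used as follows.
\begin{enumerate}
\item Compute $\ell$ and $u$ from Eq.\ \eqref{u}, with $\sum_{i<j}A_{ij}$ in place of $m$. This substitution does not affect either theorem.
\item Search over box assignments by any method, and compute $Z(g)$ from Eq.\ \eqref{Q}. For $p=1$, dynamic programming finds $Z^*$ and $Z_a^*$ in $O(n^2)$ operations.
\item Fix $\varepsilon>0$, and declare significant every assignment with $Z(g)>u+\varepsilon$. By Theorem \ref{T1}, the null probability of any such declaration tends to zero. With $u-\varepsilon$ as the threshold, some decision tree would be declared significant with probability tending to one.
\item For one covariate, fix $a$ and compute $t=u\ell(Z^*-Z_a^*)$. By Theorem \ref{T2}(b), $\Pr(T_a\ge t)$ is an asymptotic $p$-value at levels below $1-e^{-1/a}$.
\end{enumerate}

\section{Discussion}

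Covariates make communities interpretable, and our results show that they also prevent nearly all overfitting. Without any penalty on the number of groups, the null maximum falls from order $\sqrt n$ to $\sqrt{2\log\log m}$.

The results have limits. They are asymptotic in an iterated logarithm, so convergence will be slow and simulation is advisable at moderate sizes. The centering $b$ in Theorem \ref{T2}(a) is explicit only up to $o(1/u)$, which is why we give part (b). For $p\ge2$ we have not found the constant term of $(Z^*)^2$ or a limiting distribution. Both appear to require a version of Theorem \ref{T3} with a sharp constant.

\appendix

\section{Notation and preliminary estimates}

The positive constants $C,c,\eta$ depend only on $p,\kappa,c_0,C_0$, and may change from line to line. All estimates are uniform over networks satisfying Definition \ref{model} with these constants. We take $c_0\le1/2$, and write ``whp'' for ``with probability tending to one.''

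\paragraph{Scores.}
Put $X_{ij}=(A_{ij}-\pi_i\pi_j)/\sqrt{\kappa m}$. Assumption 1, applied to a shrinking box, gives $w_i\le Cm^{-1/2-c_0}$. Assumptions 2 and 3 give
\begin{equation}\label{mom}
\V X_{ij}=2w_iw_j\big(1+O(m^{-c_0})\big),\qquad \E|X_{ij}|^3\le Cm^{-1/2}\V X_{ij}.
\end{equation}
By the von Bahr--Esseen inequality with exponent $3/2$,
\begin{equation}\label{lln}
\E\Big|\sum(X_{ij}^2-\E X_{ij}^2)\Big|\le Cm^{-1/3},\qquad
\sum_{i<j}A_{ij}^2=\kappa m\big(1+O_P(m^{-\eta})\big),
\end{equation}
where the first sum is over any fixed set of pairs.

For a box $S\subset\mathbb R^{2p}$, let $\cW(S)$ be the sum of $X_{ij}$ over $i<j$ with $(x_i,x_j)\in S$. For independent centered variables placed at points of $\mathbb R^k$, Cairoli's inequality \cite{Cai} bounds the $L^q$ norm of the largest absolute box sum by $C_{k,q}$ times that of the total sum, for $q>1$. Together with Rosenthal's inequality, this gives
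\begin{equation}\label{max}
\E\sup_{S'\subset S}|\cW(S')|^3\le C(\sigma^3+\sigma^2m^{-1/2}),\qquad \sigma^2=\V\cW(S).
\end{equation}

Set $W(R)=\cW(R\times R)$. The \emph{score} of a family of disjoint boxes is $\sum W(R)$. Any box can be cut, by a tree, into arbitrarily small boxes holding at most one node each. We call this \emph{padding}. It has score zero, so every finite disjoint family extends to a partition with the same score.

Let $M$ be the largest score of a box partition of $[0,1)^p$. Let $\Mt(J)\ge0$ be the largest score of a tree partition of a box $J$. The latter is $1$-Lipschitz in each $X_{ij}$ and depends only on pairs in $J$. The Efron--Stein inequality therefore gives
\begin{equation}\label{ES}
\V\Mt(J)\le C|J|^2\qquad\text{if }|J|\ge m^{-1/2}.
\end{equation}

\paragraph{Cores.}
The \emph{core} of an interval is the leftmost of the longest dyadic intervals that it contains. The core of a box is the product of the cores of its sides. A box has \emph{generation} $t$ if its core has volume $2^{-t}$. An interval is less than four times as long as its core. Hence a box with core $B$ lies in $B^*$, the concentric sevenfold dilate of $B$ intersected with the unit cube.

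There are at most $(t+1)^{p-1}2^t$ cores of volume $2^{-t}$. Any smaller box can be enlarged to volume $2^{-t}$, so we obtain a \emph{covering family}: $O((t+1)^{p-1}2^t)$ boxes, each of volume of order $2^{-t}$, such that every box of volume at most $2^{-t}$ lies in one of them.

\paragraph{The Gaussian field.}
Let $G(R)$ be the mass of $R\times R$ under a white noise with intensity $\mu\otimes\mu$. The field $\zeta(R)=G(R)/\mu(R)$ has unit variance and correlation
\begin{equation}\label{rho}
\rho(R,R')=\frac{\mu(R\cap R')^2}{\mu(R)\mu(R')}.
\end{equation}
We use Talagrand's bound \cite[Theorem 2.4]{Tal}: if a centered Gaussian field has maximal variance $\sigma^2\in[1,4]$ and covering numbers at most $C\varepsilon^{-\alpha}$, then its supremum exceeds a large level $v$ with probability at most $C'v^{\alpha-1}e^{-v^2/(2\sigma^2)}$.

Among boxes with core $B$ we have $1-\rho\le C|R\triangle R'|/|B|$, so $\alpha=4p$. Thus, for large $v$ and all $y\ge0$,
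\begin{equation}\label{one}
\Pr\big(\zeta(R)>v+y\text{ for some $R$ with core }B\big)\le Cv^{4p-1}\phi(v)e^{-vy/2}.
\end{equation}
Applying the same bound to $\zeta(R)+\zeta(R')$, for boxes with two given cores, yields
\begin{equation}\label{two}
\Pr\big(\exists R,R':\ \rho(R,R')\le r,\ \zeta(R)>v,\ \zeta(R')>v\big)\le Cv^Ce^{-v^2/(1+r)}.
\end{equation}

\paragraph{Levels.}
Put $v_-=\sqrt{1.8\log\ell}$ and $v_+=\sqrt{2.2\log\ell}$. On $[v_-,v_+]$ we have $\ell^{-1.1}\le\psi\le\ell^{-0.9+o(1)}$. For $v$ in this range and $0<\Delta=O(\log\ell)$, differentiation shows that
\begin{equation}\label{euler}
v'=v+\Delta\,\psi(v)/v\quad\Longrightarrow\quad 1/\psi(v')=1/\psi(v)+(1+o(1))\Delta .
\end{equation}
Suppose this recursion starts where $1/\psi=o(\ell)$, and its steps $\Delta$ sum to $(K+o(1))\ell$ for a constant $K>0$. Then it ends at $u+(\log K+o(1))/u$.

\begin{lemma}[Gaussian coupling]\label{couple}
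Let $J$ be a box with $N=m|J|^2\ge1$. There is a coupling under which
\[
\Big\|\sup_{R\subset J}|W(R)-G(R)|\Big\|_2\le C|J|N^{-\eta}.
\]
\end{lemma}

\begin{proof}
Cut each side of $J$ into $k=\lceil N^\theta\rceil$ equal parts, where $0<\theta\le c_0$. For each unordered pair of the resulting cells, sum the $X_{ij}$ that join them. These sums are independent, and their $L^3$ norms are $O(|J|)$. Their variances differ from those of the corresponding white-noise sums by $O(m^{-c_0}|J|^2)$.

By Eq.\ \eqref{mom} and the $L^1$ Berry--Esseen theorem, each sum can be coupled to its Gaussian counterpart within $L^1$ distance
\[
C(m^{-1/2}+m^{-c_0/2}|J|)\le C|J|N^{-c_0/2}.
\]
Since $\|\cdot\|_2\le\|\cdot\|_1^{1/4}\|\cdot\|_3^{3/4}$, the largest error over boxes made of whole cells has $L^2$ norm at most $Ck^{2p}|J|N^{-c_0/8}$.

Rounding any $R$ outward to the grid changes $R\times R$ by at most $4p$ boxes. Each of these lies in one of the $2pk$ grid slabs of $J\times J$, and each slab has variance at most $C|J|^2/k$. Summing Eq.\ \eqref{max} over slabs bounds the third moment of the largest rounding error by $C|J|^3(k^{-1/2}+N^{-1/2})$. The same bound holds for $G$. Taking $\theta$ small completes the proof.
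\end{proof}

\begin{lemma}[Effect of estimating $\bm\pi$]\label{deg}
There is a random variable $\Xi=O_P(1)$ such that every box assignment $g$ satisfies
\[
\Big|\frac{\widehat Q(g)}{\sqrt{\kappa m}}-\sum_{R\in g}W(R)\Big|\le\Xi\Big(\sum_{R\in g}|R|^{8/7}+m^{-\eta}\Big).
\]
Moreover, the fraction of the total degree held by $R$ is $\mu(R)+O_P(m^{-\eta})$, uniformly in $R$.
\end{lemma}

\begin{proof}
Let $\hat\pi_i=d_i/\sqrt{\|\bm d\|_1}$. Write $\pi(R)$, $\hat\pi(R)$ and $d(R)$ for sums over the nodes in $R$. Then
\begin{equation}\label{diff}
\widehat Q(g)-\sqrt{\kappa m}\sum_RW(R)=\tfrac12\sum_R\big(\pi(R)^2-\hat\pi(R)^2\big)+\tfrac12\sum_i(\hat\pi_i^2-\pi_i^2).
\end{equation}
We have $\sum\pi_i^2\le Cm^{1/2-c_0}$, $\E\sum d_i^2\le2m\sum\pi_i^2+Cm$, and $\|\bm d\|_1=2m+O_P(\sqrt m)$. Thus the last sum in Eq.\ \eqref{diff} is $O_P(m^{1/2-c_0})$.

Let $D(R)=(d(R)-\E d(R))/\sqrt{2m}$. Since $\E d(R)/\sqrt{2m}=\pi(R)+O(m^{-c_0})$, we have, uniformly in $R$,
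\[
|\hat\pi(R)-\pi(R)|\le O_P(1)\big(|D(R)|+\mu_n(R)+m^{-c_0}\big).
\]
Now $D(R)$ is a constant multiple of $\cW(R\times[0,1)^p)+\cW([0,1)^p\times R)$. For $2^{-t}\ge m^{-1/2}$, Eq.\ \eqref{max} and the covering family give
\[
\E\sup_{|R|\le2^{-t}}|D(R)|^3\le C(t+1)^{p-1}2^{-t/2}.
\]
This is summable against $2^{3t/7}$. Consequently,
\[
|\hat\pi(R)-\pi(R)|\le O_P(1)\big(|R|^{1/7}+m^{-\eta}\big)
\]
uniformly in $R$, which implies the second assertion.

For the first, factor the differences of squares in Eq.\ \eqref{diff}. When $|R|\ge m^{-1/2}$, use $\pi(R)+\hat\pi(R)\le O_P(1)\sqrt m\,|R|$. For the remaining boxes, use $\sum_R(\pi(R)+\hat\pi(R))=O_P(\sqrt m)$.
\end{proof}

\section{Proof of Theorem 3}

We combine an overlap estimate in the spirit of C\'ordoba and Fefferman \cite{CF} with the maximum-degree recursion of Kleitman and Winston \cite{KW}. A related problem, tiling by randomly available dyadic rectangles, is studied in \cite{AHKWW}.

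Put $S=2^t|\Omega|$. For a family $\mathcal A$ of dyadic boxes of volume $2^{-t}$ in $\Omega$, let
\[
P(\mathcal A)=\sum_{\mathcal I}\delta^{|\mathcal I|},
\]
where $\mathcal I$ runs over the disjoint subfamilies of $\mathcal A$. There are at least $2^{\nu(\Omega)}$ disjoint marked subfamilies. It therefore suffices to prove $\log P(\mathcal A)\le CSf(\delta)$ for every $\mathcal A$. When $p=1$ this follows from $|\mathcal A|\le S$, so let $p\ge2$.

\step{Step 1: Large families have many crossings.}
Put $j_r=2(2r+1)^{p-1}S$ for integers $r\ge0$. We claim that if $|\mathcal A|=j\ge j_r$, then some member of $\mathcal A$ meets at least $2^r$ others.

Call $k\in\mathbb Z^p$ the shape of a box with sides $2^{-k_i}$; thus $\sum k_i=t$. Boxes containing a common point have distinct shapes. At most $(2r+1)^{p-1}$ shapes lie within $\ell^\infty$ distance $r$ of a given shape. Call two boxes \emph{far} if their shapes are at distance greater than $r$. Far boxes overlap in volume at most $2^{-t-r}$.

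Let $h(x)$ count the members containing $x$. Summing over ordered far pairs and using the Cauchy--Schwarz inequality on $\Omega$, we obtain
\[
2^t\sum|B\cap B'|\ge2^t\int\big(h^2-(2r+1)^{p-1}h\big)\ge\frac{j^2}S-(2r+1)^{p-1}j\ge j .
\]
So there are at least $j2^r$ ordered intersecting pairs, which proves the claim.

\step{Step 2: Recursion.}
Define a nonincreasing sequence by $a_j=\delta$ for $j<j_0$, and
\[
a_j=\min\{\delta,\sqrt{\delta2^{-r}}\}\qquad\text{for }j_r\le j<j_{r+1}.
\]
We show by induction on $j=|\mathcal A|$ that $P(\mathcal A)\le\exp(a_1+\dots+a_j)$.

Choose a member meeting the greatest number $d$ of others. Splitting the sum according to whether this member is used gives
\[
P(\mathcal A)\le e^{a_1+\dots+a_{j-1}}\big(1+\delta e^{-da_j}\big).
\]
If $a_j=\delta$, then $\delta e^{-da_j}\le a_j$. Otherwise $a_j^2=\delta2^{-r}$ and $d\ge2^r$, so $\delta e^{-da_j}\le\delta/(da_j)\le a_j$. This completes the induction.

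Finally, with $r_0=\lceil\log_2(1/\delta)\rceil$,
\[
\sum_ja_j\le\delta j_{r_0}+\sum_{r\ge r_0}j_{r+1}\sqrt{\delta2^{-r}}\le CSf(\delta).\qquad\qed
\]

\section{Proof of Theorem 1}

\begin{lemma}[Upper bound]\label{upper}
There is a constant $K_+$ such that
\[
\E\big(M-u-u^{-1}\log K_+\big)_+=o(1/u).
\]
\end{lemma}

\begin{proof}
Put $t_*=\lfloor\ell/\log2\rfloor$ and $\beta=\lfloor\sqrt\ell\rfloor$. The score of a box is at most its internal edge weight divided by $\sqrt{\kappa m}$. By the covering family, the boxes of generation greater than $t_*+\beta$ in any partition therefore have total score at most one fixed random variable, of mean $O(\ell^{p-1}2^{-\beta})$. We may disregard their scores.

In Steps 1--3, fix a generation $t\le t_*+\beta$ and a level $v\in[v_-,v_+]$.

\step{Step 1: One core.}
For a core $B$ of volume $2^{-t}$, put $N=m4^{-t}$ and
\[
Y_B=|B|^{-1}\sup\big\{(W(R)-v\mu(R))_+:\ R\text{ has core }B\big\}.
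\]
If $N\ge1$, then Lemma \ref{couple} on $B^*$ and Eq.\ \eqref{one} give
\[
\Pr(Y_B>y)\le Cv^{4p-1}\phi(v)e^{-cvy}+CN^{-2\eta}y^{-2}.
\]
If $N<1$, then $Y_B$ is at most the edge weight inside $B^*$ divided by $\sqrt{\kappa N}$. That weight has first and second moments $O(N)$, so
\[
\Pr(Y_B>y)\le C\min\{\sqrt N/y,\ y^{-2}\}.
\]
Let $F(y)$ be the relevant bound, truncated at one. The stated properties of $f$ give
\begin{equation}\label{int}
\alpha:=C_1\int_0^\infty f(F)\le C\frac{\psi(v)}v+C2^{-\eta|t-t_*|},\qquad \int_y^\infty f(F)\le Cy^{-1/2}.
\end{equation}

\step{Step 2: Decoupling and packing.}
Let $\cO$ be a finite collection of regions. Define
\[
H=\max_{\Omega\in\cO}\ \sup\Big\{\sum_R\big(W(R)-v\mu(R)\big)-\alpha|\Omega|\Big\},
\]
where the supremum is over disjoint families of generation-$t$ boxes in $\Omega$.

Giving each core its own independent copy of the network makes $H$ stochastically larger. This is the doubling argument of van den Berg and Kesten \cite{BK}, as follows. Replace the variables one at a time, holding the rest fixed. In a disjoint family, at most one box uses $X_{ij}$. Hence the current maximum has the form $\max_BH_B(X_{ij})$, with each $H_B$ nondecreasing. After replacement it is $\max_BH_B(X_{ij}^B)$, with independent copies $X_{ij}^B$. Its distribution function thus changes from $\min_B\Pr(H_B\le z)$ to the no larger $\prod_B\Pr(H_B\le z)$.

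We may therefore take the $Y_B$ independent. Disjoint boxes have disjoint cores. Let $\nu_z$ be the packing number of Theorem \ref{T3} when $B$ is marked if $Y_B>z$. That theorem and Jensen's inequality give
\[
\E\max_{\Omega\in\cO}\big[\nu_z(\Omega)-C_12^t|\Omega|f(F(z))\big]\le\log_2|\cO|,
\]
and also $\E\nu_z([0,1)^p)\le C_12^tf(F(z))$. Now write $Y_B=\int_0^\infty 1\{Y_B>z\}\,dz$. Use the first bound for $z\le y$ and the second for $z>y$. For every $y\ge1$, this yields
\begin{equation}\label{H}
\E H\le2^{-t}y\log_2|\cO|+Cy^{-1/2}.
\end{equation}

\step{Step 3: Small boxes use only the space left by large ones.}
Let $t>\beta$. A partition has at most $2^{t-\beta}$ boxes of generation at most $t-\beta$. Round these inward to a grid of mesh $1/\lceil m\rceil$, which loses total volume $O(m^{-1/2})$. Let $\cO$ consist of the empty set and all complements of unions obtained in this way. Then $\log|\cO|\le C\ell2^{t-\beta}$ and $H\ge0$. Taking $y=2^{\beta/2}$ in Eq.\ \eqref{H} gives $\E H\le C\ell2^{-\beta/4}$.

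Let $q_s$ be the total $\mu$-mass of the generation-$s$ boxes in a partition. For a suitable constant $K_+$, we have shown that, simultaneously for all partitions,
\begin{equation}\label{gen}
\begin{split}
&\sum_{R\text{ of generation }t}\big(W(R)-v\mu(R)\big)\le\alpha_t(v)\sum_{s>t-\beta}q_s+e_t,\\
&\alpha_t(v)=K_+\log2\ \frac{\psi(v)}v+C2^{-\eta|t-t_*|},
\end{split}
\end{equation}
where $e_t\ge0$ and $\E e_t\le C\ell2^{-\beta/4}$.

For $t\le\beta$, use Eq.\ \eqref{H} with the unit cube as the only region, and let $y\to\infty$. This gives Eq.\ \eqref{gen} with $\E e_t\le\alpha\le\ell^{-0.9+o(1)}$. In all, $\sum_t\E e_t=o(1/u)$.

\step{Step 4: Choice of levels.}
Use a level $v_t$ in generation $t$, and sum Eq.\ \eqref{gen} over $t\le t_*+\beta$. Since $\sum q_s=1$,
\begin{equation}\label{master}
M\le\max_s\Big\{v_s+\sum_{t<s+\beta,\ t\le t_*+\beta}\alpha_t(v_t)\Big\}+e,\qquad e\ge0,\quad \E e=o(1/u).
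\end{equation}
Put $t_1=t_*-2\beta$. Take $v_t=v_-$ for $t>t_1$, take $v_{t_1}=\sqrt{1.9\log\ell}$, and define
\[
v_{t-1}=v_t+K_+\log2\ \psi(v_t)/v_t\qquad(1\le t\le t_1).
\]
By Eq.\ \eqref{euler}, $v_0=u+(\log K_++o(1))/u$.

For $s\le t_1$, the sum in Eq.\ \eqref{master} telescopes. The expression in braces is then at most $v_0+O(\beta\psi(v_-)+2^{-\eta\beta})=v_0+o(1/u)$. For $s>t_1$, it is at most $v_-+(v_0-v_{t_1})+O(1)$, which is less than $v_0$ for large $m$.
\end{proof}

\begin{lemma}[Lower bound]\label{lower}
There is a constant $K_->0$ such that, uniformly over dyadic cubes with $|J|\ge e^{-\sqrt\ell}$,
\[
\E\Mt(J)\ge\big(u+(\log K_--o(1))/u\big)\,\mu(J).
\]
\end{lemma}

\begin{proof}
\step{Step 1: One good box in a cube.}
Rescale a dyadic cube to $[0,1)^p$, and let $v\in[v_-,v_+]$. Fix a large constant $L$ and a small constant $\theta>0$. Consider shapes $k$ with even coordinates $2\le k_i\le\theta\log\ell$. For each shape, take all boxes whose $i$th side has length in $[2^{-k_i},2^{1-k_i}]$ and endpoints in $Lv^{-2}2^{-k_i}\mathbb Z$. The resulting family $\mathcal N$ has at most $\ell^{p\theta+o(1)}$ members. Their volumes sum to at least $cv^{4p}(\log\ell)^p$.

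By Eq.\ \eqref{rho},
\[
1-\rho(R,R')\ge c\max\big\{|R\setminus R'|/|R|,\ |R'\setminus R|/|R'|\big\}.
\]
Thus $1-\rho\ge c$ for different shapes. For equal shapes whose endpoints differ by $j\in\mathbb Z^{2p}$ lattice steps, $1-\rho\ge c\min\{1,Lv^{-2}\|j\|_\infty\}$. In these two bounds $c$ does not depend on $L$ or $\theta$.

Put $v'=v+1/v$. Standard Normal variables with correlation $\rho\in[0,1)$ satisfy
\[
\Pr(\zeta>v',\zeta'>v')=2\Pr(\zeta'>\zeta>v')\le2\Pr(\zeta>v')e^{-v^2(1-\rho)/4}.
\]
For each $R\in\mathcal N$, with $L$ large and $\theta$ small,
\[
\sum_{R'\ne R}2e^{-v^2(1-\rho(R,R'))/4}\le2\sum_{j\ne0}e^{-cL\|j\|_\infty}+|\mathcal N|\ell^{-c}\le\tfrac12 .
\]
So with probability at least $\Pr(\zeta>v')/2$, the box $R$ is the only member of $\mathcal N$ above $v'$. Select it in that case. The expected value of $G(R)-v\mu(R)$ for the selected box, per unit mass of the cube, is at least
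\[
cv^{4p-2}(\log\ell)^p\phi(v)\ge c'(\log\ell)\psi(v)/v .
\]

\step{Step 2: Recursion across scales.}
Let $\lambda$ be the power of two in $[\ell,2\ell)$. For a fixed integer $D\ge0$, put $\Delta=p(D+10)\log\lambda$. Suppose that in each dyadic cube $J$, and for each $v\in[v_-,v_+]$, we can select at most $\lambda^D$ disjoint boxes with
\begin{equation}\label{gain}
\E\sum_R\big(G(R)-v\mu(R)\big)\ge K_-\Delta\,\mu(J)\,\psi(v)/v .
\end{equation}
Step 1 gives this with $D=0$. We will use $D>0$ later, only for $p=1$.

Divide $J$ into blocks of relative side $\lambda^{-D-5}$, and these into subcubes of relative side $\lambda^{-D-10}$. Suppose that the subcubes $J'$ have volume at least $m^{-1/2}e^{\sqrt\ell}$, and that $\E\Mt(J')\ge U\mu(J')$ for some $U\in[0,v_+]$. Couple $W$ and $G$ in $J$, and select boxes at level $v=\max(U,v_-)$.

Cut $J$ along the hyperplanes through the faces of the selected boxes. Keep those boxes as groups. Use optimal trees in the subcubes of all uncut blocks outside them, and pad the rest. The result is a tree partition. There are three errors.
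\begin{itemize}
\item The blocks that are cut have total volume $O(\lambda^{-5}|J|)$.
\item In each block, add the centered variables $\Mt(J')-\E\Mt(J')$. By independence and Eq.\ \eqref{ES}, the absolute values of these sums, added over \emph{all} blocks, have mean $O(\lambda^{-5/2}|J|)$.
\item The coupling error has mean $O(\lambda^De^{-\eta\sqrt\ell}|J|)$.
\end{itemize}
It follows that
\[
\E\Mt(J)/\mu(J)\ge U+K_-\Delta\,\psi(v)/v-\ell^{-2}.
\]
The last term is negligible compared with the gain.

Start with $U=0$ at a volume within a factor $e^\Delta$ above $m^{-1/2}e^{\sqrt\ell}$. Each step increases log-volume by $\Delta$. Reaching $v_-$ uses only $O(u^2\ell^{0.9})=o(\ell)$ of log-volume. There remains $(1-o(1))\ell$, and Eq.\ \eqref{euler} proves the lemma.
\end{proof}

\begin{lemma}[Refinement]\label{refine}
With probability at least $1-1/\ell$, every box $R$ with $|R|>\ell^{-15}$ has a tree partition into boxes of volume at most $\ell^{-15}$, with score at least $(u-C/u)\mu(R)$.
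\end{lemma}

\begin{proof}
Take a dyadic grid of cubes $J$ with side of order $\ell^{-40}$. Use optimal trees in the cubes contained in $R$, and pad the remaining volume, which is $O(\ell^{-40})$. By Eq.\ \eqref{ES} and Cairoli's inequality,
\[
\Big\|\sup_R\Big|\sum_{J\subset R}\big(\Mt(J)-\E\Mt(J)\big)\Big|\,\Big\|_2\le C\ell^{-20}.
\]
The supremum thus exceeds $\ell^{-16}$ with probability $O(\ell^{-8})$. Now apply Lemma \ref{lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
By Eq.\ \eqref{lln}, we may standardize by $\sqrt{\kappa m}$. Lemma \ref{refine} for the unit cube, with Lemma \ref{deg}, gives the lower bound.

Call a box \emph{exceptional} if $|R|>\ell^{-15}$ and $W(R)\ge(u-\sqrt u)\mu(R)$. By Lemma \ref{couple} and Eq.\ \eqref{one}, a given core belongs to an exceptional box with probability at most $\ell^{-1+o(1)}$.

Given an assignment $g$, apply Lemma \ref{refine} to each of its non-exceptional boxes of volume greater than $\ell^{-15}$, and call the result $g'$. Refining $R$ gains at least $(\sqrt u-1)\mu(R)$, which whp exceeds $\Xi|R|^{8/7}$. So whp, for all $g$,
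\begin{equation}\label{transfer}
\frac{\widehat Q(g)}{\sqrt{\kappa m}}\le\sum_{R\in g'}W(R)+\Xi\Big(\sum_{R\in g\text{ exceptional}}|R|^{8/7}+\ell^{-2}\Big).
\end{equation}
Boxes of volume at least $\ell^{-1/2}$ have only $\ell^{1/2+o(1)}$ possible cores, so whp none is exceptional. The right side of Eq.\ \eqref{transfer} is then at most $M+O_P(\ell^{-1/14})$. Lemma \ref{upper} completes the proof.
\end{proof}

\section{Proof of Theorem 2}

Now let $p=1$. After applying the distribution function of $\mu$ to the covariate, we may take $\mu$ to be Lebesgue measure. Identify the interval $[x,y)$ with the point $(x,y)$, and extend $\zeta$ to all bounded intervals of the line. Its law is invariant under translations and dilations.

\begin{lemma}[Exact exceedance rate]\label{pick}
Let $\mathcal D$ be a bounded Jordan measurable set of positive area, with closure in $\{x<y\}$. Let $\theta$ be continuous on that closure. As $v\to\infty$,
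\begin{align}
\Pr\big(\zeta>v+\theta/v\text{ somewhere in }\mathcal D\big)&\sim\psi(v)\int_{\mathcal D}\frac{e^{-\theta}\,dx\,dy}{(y-x)^2},\label{p1}\\
\E\sup_{I\in\mathcal D}\big(G(I)-v|I|\big)_+&\sim\frac{\psi(v)}v\int_{\mathcal D}\frac{dx\,dy}{y-x}.\label{p2}
\end{align}
For two disjoint such sets, the probability that $\zeta$ exceeds $v$ in both is $o(\psi(v))$.
\end{lemma}

\begin{proof}
By Eq.\ \eqref{rho}, moving the endpoints by small amounts $\delta_1,\delta_2$ gives correlation
\[
1-(1+o(1))\frac{|\delta_1|+|\delta_2|}{y-x},
\]
locally uniformly. For a locally stationary field of index one in the plane, Chan and Lai \cite[Theorem 2.1]{CL} give
\[
\Pr\Big(\sup_{\mathcal D}\zeta>v\Big)\sim v^3\phi(v)\int_{\mathcal D}\mathcal H,
\]
where $\mathcal H$ is the local Pickands constant. Here the tangent field is a sum of two independent Brownian motions with drift. The constant therefore factorizes, and each factor is $1/(y-x)$, since the classical Pickands constant of index one equals $1$. This proves Eq.\ \eqref{p1} for constant $\theta$.

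Applying this to two disjoint sets and to their union gives the last assertion. Bonferroni's inequalities then extend Eq.\ \eqref{p1} to step functions, and approximation extends it to continuous $\theta$. For Eq.\ \eqref{p2}, take $\theta=z/(y-x)$ and integrate over $z>0$, using Eq.\ \eqref{one} for domination.
\end{proof}

\begin{lemma}[Sharp mean]\label{sharp}
Uniformly over dyadic intervals with $|J|\ge\ell^{-100}$,
\[
\E\big|\Mt(J)/|J|-u\big|=o(1/u).
\]
\end{lemma}

\begin{proof}
We show that $K_+$ and $K_-$ may be taken arbitrarily close to one. This suffices, because Lemma \ref{upper} also applies to the network inside $J$. Indeed, after rescaling, that network satisfies Definition \ref{model} with uniform constants and with $m\mu_n(J)^2$ in place of $m$, and this changes $u$ by $o(1/u)$.

On the line, the intervals with cores $[0,1)$ and $[1,2)$ form the sets $(-1,0]\times[1,2)$ and $(0,1]\times[2,4)$. The integrals of $1/(y-x)$ over these sets sum to $2\log2$. Let $Y_B^G$ be the Gaussian version of $Y_B$. By Eq.\ \eqref{p2}, the average of $\E Y_B^G$ over two sibling cores is therefore
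\begin{equation}\label{sib}
(1+o(1))\log2\ \psi(v)/v .
\end{equation}

\step{Upper bound.}
We improve Eq.\ \eqref{gen} for $\beta<t\le t_*-\beta$. Its constant in the other $O(\beta)$ generations affects Step 4 of Lemma \ref{upper} by only $O(\beta\psi(v_-))$.

Divide $[0,1)$ into dyadic blocks of $2^{\lfloor\beta/2\rfloor}$ cores each. By Lemma \ref{couple} and Eq.\ \eqref{sib}, the sum of $|B|Y_B$ over a block has mean at most $(1+o(1))\log2\,\psi(v)/v$ times the block's length. The $Y_B$ have bounded second moments and a bounded range of dependence. So the absolute deviations of the block sums from their means have total expectation $O(2^{-\beta/4})$.

The complement of the intervals of generation at most $t-\beta$ has $O(2^{t-\beta})$ components. The blocks meeting it thus have total length at most $\sum_{s>t-\beta}q_s+O(2^{-\beta/2})$. This proves Eq.\ \eqref{gen} with any $K_+>1$.

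\step{Lower bound.}
Rescale the cube in Eq.\ \eqref{gain} to $[0,1)$, and put $T=D\log_2\lambda$. Consider the cores of generation at most $T$ whose sevenfold dilates lie in $[0,1)$. For each core with $Y_B^G>0$, choose an interval with gain arbitrarily close to $|B|Y_B^G$. By Eq.\ \eqref{sib}, the expected total gain is $(1+o(1))T\log2\,\psi(v)/v$.

Discard each chosen interval that meets another chosen interval with a core at least as long. For a given $B$, there are $O(1)$ competing cores $B'$ per generation. Let $\mathcal E=\{Y_B^G>0,\ Y_{B'}^G>0\}$. By Eq.\ \eqref{one},
\[
\E[Y_B^G;\mathcal E]\le\int_0^\infty\min\{\Pr(\mathcal E),C\psi(v)e^{-cvy}\}\,dy\le\frac Cv\sqrt{\Pr(\mathcal E)\psi(v)} .
\]
If $|B'|<8|B|$, there are finitely many relative positions, and Lemma \ref{pick} gives $\Pr(\mathcal E)=o(\psi(v))$. Otherwise $\rho\le1/2$, and Eq.\ \eqref{two} gives $\Pr(\mathcal E)\le\ell^{-c}\psi(v)$.

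Since $T=O(\log\ell)$, the expected discarded gain is $o(T\psi(v)/v)$. At most $\lambda^D$ intervals remain. Hence Eq.\ \eqref{gain} holds with any $K_-<D/(D+10)$, and $D$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $M_r(I)$ be the best score of a partition of $I$ into intervals of length at most $r$, and write $M_r=M_r([0,1))$. Put $h_1=\ell^{-15}$ and $h=\ell^{-1.1}$. Divide $[0,1)$ into $\lfloor\ell^{0.9}\rfloor$ equal \emph{windows}. Below, $r$ is either $1$ or $a/\ell$.

By Lemma \ref{couple}, $\sup_I|W(I)-G(I)|\le m^{-\eta}$ outside an event of probability $O(m^{-\eta})$. We may thus use the Gaussian estimates for intervals longer than $h_1$. On the event of Lemma \ref{refine}, every interval longer than $h_1$ in an optimal partition for $M_h$ or $M_r$ is exceptional.

\step{Step 1: Exceptional intervals are sparse.}
Only $O(\log\ell)$ generations are involved. By Eqs.\ \eqref{one} and \eqref{two}, one core carries an exceptional interval with probability at most $\ell^{-1+o(1)}$. Two cores carry an exceptional pair of correlation at most $\rho$ with probability at most $\ell^{-2/(1+\rho)+o(1)}$. We obtain four facts.
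\begin{enumerate}
\item[(i)] The largest total length of a disjoint family of exceptional intervals has mean at most $\ell^{-1+o(1)}$.
\item[(ii)] Whp, each exceptional interval lies in one window and satisfies $W(I)\le10u|I|$. For the first assertion, only $O(\log\ell)$ dilates $B^*$ contain a given window endpoint. For the second, sum Eq.\ \eqref{one} over $O(\ell^{15})$ cores.
\item[(iii)] Whp, no window contains two exceptional intervals longer than $h$ with correlation at most $1/2$. Indeed, there are $O(\ell^{1.3})$ pairs of cores, each of probability at most $\ell^{-4/3+o(1)}$.
\item[(iv)] Fix $\varepsilon>0$. Consider any disjoint family of exceptional intervals of length at most $h$, each meeting an exceptional interval longer than $(1+\varepsilon)h$. Whp, every such family has total length at most $\ell^{-1-\varepsilon'}$, for some $\varepsilon'>0$. Indeed, these pairs have correlation at most $1/(1+\varepsilon)$, and each core of a shorter interval has $O(\log\ell)$ possible partners.
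\end{enumerate}
By (i) and (ii), $\sum|I|^{8/7}=O_P(\ell^{-1.1})$, uniformly over disjoint exceptional families. Use Eq.\ \eqref{transfer} in one direction, and Lemma \ref{deg} for an optimal partition in the other. With Eq.\ \eqref{lln}, this gives
\begin{equation}\label{ZM}
\max\{Z(g):\text{all intervals of $g$ have length}\le r\}=M_r+o_P(1/(u\ell)).
\end{equation}

\step{Step 2: Short intervals give a deterministic level.}
Divide $[0,1)$ into dyadic cells of length $h_0$, of order $\ell^{-5}$. Let $U$ be the measure with density $\E M_{h_1}(J)/h_0$ on each cell $J$. This density is uniformly $u+o(1/u)$. The upper bound is Lemma \ref{sharp} for $J$, and the lower bound is that lemma for dyadic subintervals of length in $(h_1/2,h_1]$.

The variable $M_{h_1}(J)$ depends only on pairs in $J$ within distance $h_1$, so its variance is $O(h_0h_1)$. Hence
\[
\E\sum_J|M_{h_1}(J)-U(J)|=O(\ell^{-5}).
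\]
For any interval $I$, the value $M_{h_1}(I)$ is at least the sum of $M_{h_1}(J)$ over cells contained in $I$. It is at most the sum over cells meeting $I$, plus the scores of intervals crossing cell endpoints. By Eq.\ \eqref{max}, the latter are bounded by one variable of mean $O(h_1/h_0)$. Therefore
\begin{equation}\label{level}
\sup_I|M_{h_1}(I)-U(I)|=O_P(\ell^{-4}).
\end{equation}

\step{Step 3: $M_h$ is concentrated.}
The one-sided Efron--Stein inequality gives
\[
\V M_h\le\E\sum_I\ \sum_{i<j:\ x_i,x_j\in I}\big(X_{ij}^2+\E X_{ij}^2\big),
\]
where $I$ runs over an optimal partition. Intervals of length at most $h_1$ contribute $O(h_1)$, since they contain only pairs within that distance.

Round each longer interval outward to the grid $h_1\mathbb Z$. Applying Eq.\ \eqref{lln} to all grid intervals bounds their contribution by
\[
C\,\E\sum_{|I|>h_1}|I|^2+O(h_1^{-3}m^{-1/3}).
\]
By (i) and Lemma \ref{refine}, the first term is at most $h\ell^{-1+o(1)}$. Thus $\V M_h\le\ell^{-2.1+o(1)}$, and
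\begin{equation}\label{conc}
M_h=\E M_h+o_P(1/(u\ell)).
\end{equation}

\step{Step 4: Long intervals add independent gains.}
For each window $J$, define
\[
\xi_J(r)=u\ell\,\sup\big\{(W(I)-U(I))_+:\ I\subset J,\ h<|I|\le r\big\}.
\]
Different windows use different edges, so these variables are independent. We claim that
\begin{equation}\label{rep}
u\ell(M_r-M_h)=\sum_J\xi_J(r)+o_P(1).
\end{equation}

For the upper bound, take an optimal partition for $M_r$. By (ii) and (iii), its intervals longer than $h$ lie in distinct windows. Replace each such $I$ by an optimal partition for $M_{h_1}(I)$, and apply Eq.\ \eqref{level}.

For the lower bound, fix $\varepsilon\in(0,1)$, and raise the lower cutoff in $\xi_J(r)$ to $(1+\varepsilon)h$. The omitted intervals are covered by $O(1/h)$ translates of the set $\{0\le x<1,\ 1<y-x\le1+\varepsilon\}$, dilated by $h$. Apply Eq.\ \eqref{p2} at level $u-1/u$. On the coupling event, the expected loss in $\sum_J\xi_J(r)$ is at most $C\varepsilon+o(1)$.

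In each window that still has a positive gain, choose a nearly optimal interval $I_J$. From an optimal partition for $M_h$, delete all intervals meeting some $I_J$. Then insert the $I_J$ and pad the gaps.

By (ii) and (iv), the deleted intervals longer than $h_1$ have total score at most $10u\ell^{-1-\varepsilon'}$. Assign each other deleted interval to one $I_J$ that it meets. Those assigned to $I_J$ lie in its $h_1$-neighborhood, so by Eq.\ \eqref{level} their score is at most $U(I_J)+O_P(\ell^{-4})$, uniformly in $J$. Summing over windows and letting $\varepsilon\to0$ proves Eq.\ \eqref{rep}.

\step{Step 5: Part (a).}
For $0<a<a'<\infty$, let $\xi_J[a,a']$ be the gain restricted to lengths in $(a/\ell,a'/\ell]$. An interval of length $s/\ell$ gives a gain above $y\ge0$ when $\zeta>u+(y/s+o(1))/u$.

Cut each window into pieces of length $L/\ell$, with $L>a'$ fixed. For an upper bound, add the probabilities for intervals starting in each piece. For a lower bound, use independence for intervals contained in each piece. Apply Eq.\ \eqref{p1} and $\ell\psi(u)=1$, and then let $L\to\infty$. This gives
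\begin{equation}\label{levy}
\sum_J\Pr\big(\xi_J[a,a']>y\big)\to\int_a^{a'}e^{-y/s}s^{-2}\,ds .
\end{equation}

By Eq.\ \eqref{one}, the cores of length $s/\ell$ contribute at most $Cs^{-1}e^{-cy/s}$ to $\sum_J\Pr(\xi_J(1)>y)$, apart from a coupling error that is $o(1)$ in total. We may therefore let $a\to0$ and $a'\to\infty$ in Eq.\ \eqref{levy}, obtaining
\[
\sum_J\Pr(\xi_J(1)>y)\to1/y\qquad(y>0).
\]
The same estimate bounds this sum by $C/y+o(1)$, uniformly in $y$. Hence
\[
\sum_J\E[\xi_J(1)^2;\ \xi_J(1)\le\varepsilon]\le C\varepsilon+o(1).
\]
Also, $\max_J\Pr(\xi_J(1)>0)\to0$.

These are the conditions of the classical limit theorem for triangular arrays \cite[\S25]{GK}. After non-random centering, $\sum_J\xi_J(1)$ converges to the infinitely divisible law with no Gaussian part and L\'evy measure $y^{-2}dy$ on $(0,\infty)$. Its log-Laplace transform is $\theta\log\theta$ plus a linear term, which we absorb into the centering.

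Equations \eqref{ZM}, \eqref{conc} and \eqref{rep} now give $u\ell(Z^*-b)\stackrel d\to\Lambda$ for non-random $b$. Since $Z^*=u+o_P(1/u)$ by Lemma \ref{sharp} and Eq.\ \eqref{ZM}, we have $b=u+o(1/u)$.

\step{Step 6: Part (b).}
Fix $a$. We have $\xi_J(1)-\xi_J(a/\ell)=\xi_J[a,\infty]$, unless both $\xi_J(a/\ell)$ and $\xi_J[a,\infty]$ are positive. We show that whp this happens in no window.

By Eq.\ \eqref{levy}, a positive gain with length in $(a/\ell,(1+\varepsilon)a/\ell]$ occurs with probability at most $\varepsilon/a+o(1)$. Otherwise the two intervals concerned have correlation at most $1/(1+\varepsilon)$. Fact (iii) excludes correlation at most $1/2$. Correlation above $1/2$ forces overlap and comparable lengths. This leaves $O(\ell/a)$ pairs of cores, each of probability $o(1/\ell)$ by Eq.\ \eqref{two}. Letting $\varepsilon\to0$ proves the assertion.

By Eqs.\ \eqref{rep} and \eqref{levy}, $u\ell(M_1-M_{a/\ell})$ therefore converges to a compound Poisson variable. Its jump measure gives mass $\int_a^\infty e^{-y/s}s^{-2}ds$ to $(y,\infty)$, so it has the law of $T_a$.

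Finally, by Lemma \ref{deg}, the constraint on degree defining $Z_a^*$ lies whp between the constraints on length with parameters $(1-\varepsilon)a$ and $(1+\varepsilon)a$. The law of $T_a$ is continuous in $a$, so Eq.\ \eqref{ZM} completes the proof.
\end{proof}

\end{document}
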